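# FedSieve: Client-Level Attribution of Per-Document Watermarks from the Global Model Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark test can show that a federated model was trained on protected documents, but secure aggregation (SA) hides which client supplied them. The recent FedAttr protocol answers this question with additional SA queries, under the assumption that watermarked and benign clients have separated scores. We show that neither the queries nor this assumption is needed if each document carries independent watermark randomness and clients apply a random filter before training. Our protocol, **FedSieve**, (i) withholds at most an $\varepsilon$ fraction of each client's documents in expectation, (ii) correlates the global model's per-document detector scores with each client's filter, and (iii) flags large correlations.

For every training algorithm, the probability of accusing any benign client is at most a chosen $\alpha$. Moreover, the scores of the $r$ clients holding the corpus add up to the model's detection $z$-score, up to an explicit error. For large $r$ and a large corpus, at least one holder among $K$ clients is therefore identified once the $z$-score exceeds $(1+o(1))\,r\sqrt{8\ln(K/\alpha)/\varepsilon}$.

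We also determine the exact worst-case threshold for every $\varepsilon\in(0,1)$, when $r\to\infty$, $r\ln r=o(\ln K)$, and the corpus has $n\gg r^2\ln K$ documents. Its constant comes from the trajectory of a damped pendulum. Below it, every withholding scheme fails for some training algorithm, even if the auditor sees all individual updates.

## 1 Introduction

The owner of a text corpus can randomize it before release and later test whether a language model has absorbed that randomness. Such *radioactivity* tests have a rigorous null distribution, whatever the training procedure was [1, 2, 3]. This independence from the training procedure is what makes them usable as evidence.

In federated learning (FL), a positive test implicates the whole federation. Zhang, Guo and Huang [4] posed the problem of naming the responsible client and identified two obstacles. First, SA reveals only sums of updates. Second, the global model passes the watermark to every participant, so a benign client's update also depends on it.

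Their protocol, FedAttr, estimates each update from overlapping subset sums and subtracts the global model's score. It performs well in their experiments, but its error bounds *assume* that the resulting scores separate the two kinds of client. Its privacy bound concerns one released estimate, whereas the server receives many subset sums. Those sums determine all updates whenever the query matrix has full column rank. This leaves a basic question open: can attribution hold for every training algorithm, as detection does, while leaving SA untouched?

We answer it affirmatively for watermarks with independent per-document randomness, in the honest-but-curious setting of [4]. FedSieve has three steps. First, each client withholds a few of its documents, selected by a private hash (Lemma 1). Second, the owner compares what the model learned with what each client would have withheld. A benign client never evaluated its hash on the owner's documents, so the comparison has an exact null distribution (Theorem 2). Third, the owner flags large scores. Our choice of filter makes the holders' scores sum approximately to the global detection score, so a sufficiently radioactive model exposes a holder (Theorem 3).

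Our contributions are the following.

**(1) Protocol.** FedSieve needs no additional SA query and only black-box access to one model. The filter does not depend on the owner, the corpus, or the number of holders.

**(2) Attribution guarantees.** We give finite-sample bounds on false accusations and on the failure to flag any holder (Theorems 2–3, Corollary 4). They make no assumption on the loss, optimizer, aggregation rule, or heterogeneity of the clients.

**(3) Privacy analysis.** Given which corpus documents the holders trained on, the audit messages are independent of all other data and of all updates (Theorem 5).

**(4) Optimality.** Without withholding, no auditor works for all algorithms (Theorem 6). In the asymptotic regime stated above, FedSieve attains the best threshold of any withholding scheme, including the constant, at every budget (Theorem 8).

## 2 Related Work

**Training-data watermarking.** Radioactivity was introduced in [1]. It has been studied for language models with green-list watermarks [2] and fictitious knowledge [5]. The need for owner-side randomization is argued in [3]. Our running example follows STAMP [6], which compares a released rephrasing with rephrasings kept private. These tests do not distinguish among parties who hold the same copy.

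**Federated forensics and secure aggregation.** FedAttr [4] is the closest work on our problem. It inspects sums over subgroups of clients, as does FedGT [7] for poisoning. We use only the aggregates needed for training [8], whose leakage is analyzed in [9]. BlackCATT [10] uses collusion-resistant marks in FL for a different task, tracing a leaked copy of the model.

**Training randomness as evidence.** Random inclusion of examples allows privacy audits from one run [11]. Random data order allows exact tests of model provenance [12]. We use the same principle, with separate randomness for each client.

**Fingerprinting codes.** Our filter is a bias-based code in the sense of Tardos [13], and Theorem 2 uses his soundness argument. Lemma 1 is a variant of the integration-by-parts identity behind such codes [13, 14, 15]. Large-coalition constants under the classical marking assumption were obtained through saddle-point problems in [16, 17]. Codes tolerating many marking errors appear in [14].

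In that literature, a distributor gives users different copies. Here all holders may have the same copy, and the code is created inside their data loaders. The usual symmetric biases would discard half of the training data, and the model may agree with the watermark only slightly more often than chance. We solve the resulting budgeted, weak-signal problem, with a converse for arbitrary codes.

## 3 Problem setup

### 3.1 Problem Formulation

There are $K$ clients and a corpus $D_1,\dots,D_n$. Document $D_j$ is held by a fixed, unknown set $G_j\subseteq[K]$. Clients in $G=\bigcup_jG_j$ are *holders*, and the others are *benign*. We let $r\ge1$ be an upper bound on $|G|$. Every client may also have other documents.

Training produces a model $w$. The owner wants to flag no benign client, and to flag a holder whenever $w$ is sufficiently radioactive. Flagging all holders cannot be guaranteed, since the algorithm may ignore some of them.

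### 3.2 Watermark Families

**Assumption 1 (Per-document watermark).** The documents $D_1,\dots,D_n$ are independent of one another and of the clients' other documents. They are almost surely distinct from one another and from those documents. The owner has detectors $h_j(w,\cdot)\in[-1,1]$ such that $\mathbb E\,h_j(w,D_j)=0$ for every fixed model $w$.

For the trained model we write $h_j=h_j(w,D_j)$. Its *radioactivity* is the $z$-score

$$
Z=\frac1{\sqrt n}\sum_{j=1}^n h_j .
$$

If nobody holds the corpus, Hoeffding's inequality gives $\Pr(Z>z)\le e^{-z^2/2}$ for $z>0$.

For example, the owner can generate two versions of each document and release one at random. It sets $h_j=1$ if the model has lower loss on the released version, $h_j=-1$ if it has higher loss, and $h_j=0$ on a tie. Conditionally on the pairs, the documents are independent and the detectors are centered. Any generator may produce the pairs, including those of [2, 5].

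### 3.3 Threat Model and Considered Scenarios

As in [4], participants follow the protocol, and the owner appears only after training.

**Assumption 2 (Filtered training).** Each client applies the filter below once, before training. Everything computed during training is a function of the retained datasets and of coins independent of the corpus and the filter.

This function is otherwise arbitrary. It may involve nonconvex local optimization, robust aggregation, deduplication across clients, or self-training on the global model's outputs. Benign clients may copy and amplify a watermark that they see in the global model.

## 4 FedSieve Protocol

Algorithm 1 in Appendix A collects the three steps. The proofs are in Appendix B.

### 4.1 Correlated Document Filter

Independent withholding at rate $\varepsilon$ is inadequate. If training removes duplicates, a document held by $r$ clients disappears only with probability $\varepsilon^r$. We therefore give each document a random retention probability, common to all clients.

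**Definition 1 (Profile).** A *profile* consists of a continuous function $a:[0,1]\to(0,1]$ and a number $\kappa\in(0,2]$. Let $s(t)$ be the increasing solution of

$$
s'=a(s)(1-s^2),\qquad s(0)=0 .
$$

The retention probability is $p=s(\tau)^2$, where $\tau$ is exponential with rate $\kappa$. The *withholding rate* is $\mathbb E(1-p)$. We write

$$
a_p=a(\sqrt p),\qquad v=\mathbb E[a_p^2(1-p)],\qquad J=\frac{4v}{\kappa^2}.
$$

The *default profile* for $\varepsilon\in(0,1)$ has $a\equiv1$ and $\kappa=\varepsilon$, so that $p=\tanh^2\tau$. It satisfies

$$
v=\mathbb E(1-p)=\int_0^\infty\varepsilon e^{-\varepsilon t}\operatorname{sech}^2t\,dt\le\varepsilon,
\qquad J\le\frac4\varepsilon. \tag{1}
$$

A shared random function assigns an independent copy $p(x)$ of $p$ to every possible document $x$. Client $i$ has a private random function $R_i$ with independent uniform values in $[0,1]$. It retains $x$ if and only if $R_i(x)\le p(x)$. We analyze ideal random functions, which keyed hashes would replace in practice.

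Put $p_j=p(D_j)$ and $X_{ij}=\mathbf 1\{R_i(D_j)\le p_j\}$. The bit $X_{ij}$ is defined whether or not client $i$ holds $D_j$.

**Lemma 1 (Constant total score).** Given $p$, let $x_1,\dots,x_m$ be independent Bernoulli$(p)$ bits. For every $m\ge1$ and every pattern other than all zeros,

$$
\mathbb E\Big[\sum_{i=1}^m a_p\frac{x_i-p}{\sqrt p}\;\Big|\;x_1,\dots,x_m\Big]=\frac\kappa2 .
$$

Thus every document that reaches training gives its holders the same expected total score, however many of them retained it.

### 4.2 Client Scoring

Fix $\alpha\in(0,1)$, let $L=\ln(K/\alpha)$, and assume $n\kappa\ge8L$. Define

$$
B=(n\kappa/L)^{1/3}\ge2,\qquad
\xi=\frac{BL}{\kappa\sqrt n}=(L/\kappa)^{2/3}n^{-1/6}.
$$

The owner first computes the $h_j$. It then obtains the $p_j$ and $X_{ij}$, and computes

$$
Z_i=\frac2{\kappa\sqrt n}\sum_{j=1}^n h_j\sigma_{ij},
\qquad
\sigma_{ij}=a_{p_j}(X_{ij}-p_j)\min\{p_j^{-1/2},B\}. \tag{2}
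$$

It flags client $i$ if $Z_i>\gamma$, where

$$
\gamma=\sqrt{2\widehat JL}+\tfrac23\xi,\qquad
\widehat J=\frac4{\kappa^2n}\sum_{j=1}^n a_{p_j}^2(1-p_j). \tag{3}
$$

**Theorem 2 (False accusations).** Suppose that, until the audit, client $i$ keeps $R_i$ secret and uses it only to filter its own dataset. The other parties may behave arbitrarily, provided that the distinct documents $D_j$ and the numbers $h_j\in[-1,1]$ are fixed before client $i$ answers. Then

$$
\Pr(\text{client } i \text{ holds no } D_j \text{ and is flagged})\le\alpha/K .
$$

In particular, FedSieve flags some benign client with probability at most $\alpha$, however contaminated the updates are.

### 4.3 From Detection to Attribution

**Theorem 3 (Conservation of radioactivity).** Under Assumptions 1–2,

$$
\Big|\sum_{i\in G}Z_i-Z\Big|\le\sqrt{2(rJ+1)L}+\tfrac43r\xi
$$

with probability at least $1-2\alpha/K$. Each of the two one-sided bounds fails with probability at most $\alpha/K$.

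The algorithm can affect how the radioactivity is divided among the holders. Up to the stated error, it cannot reduce their total score without reducing $Z$.

**Corollary 4 (Attribution threshold).** Under Assumptions 1–2, let

$$
z_0=r\sqrt{2JL}+\sqrt{2(rJ+1)L}+3r\xi .
$$

Then $\Pr(Z>z_0\text{ and no holder is flagged})\le2\alpha/K$. For the default profile, as $r\to\infty$ and $\varepsilon n/L\to\infty$,

$$
z_0\le(1+o(1))\,r\sqrt{8L/\varepsilon}.
$$

Neither the filter nor the test uses $r$. The audited model may also be a checkpoint, in which case the withheld documents can be trained on after that checkpoint is saved.

## 5 Privacy Analysis

FedSieve changes the datasets on which training runs, but adds no query to SA. It remains to account for the audit.

**Leakage metric.** Let $\mathcal V$ be everything that training reveals to the server and the owner. The audit record is

$$
\mathcal R=\big(D_j,\,p_j,\,(X_{ij})_{i\in[K]}\big)_{j\le n}.
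$$

Let $\mathcal O_j$ consist of the bits $(X_{ij})_{i\in G_j}$, together with $D_j$ if at least one of these bits is $1$. Thus $\mathcal O=(\mathcal O_j)_{j\le n}$ says which corpus documents each holder trained on. As in [4, 9], we measure leakage by mutual information.

**Theorem 5 (Leakage of the whole audit).** Suppose that Assumptions 1–2 hold.

1. Given $\mathcal O$, the record $\mathcal R$ is independent of the collection formed by all non-corpus documents, all individual updates, and $\mathcal V$. For every function $Y$ of the non-corpus documents,
$$
I(Y;\mathcal V,\mathcal R)=I(Y;\mathcal V\mid\mathcal O).
$$
2. Suppose the training view is differentially private for adding or removing one document, or for replacing one client's dataset. Then the same guarantee holds after filtering, even if all the random functions are published.

The right side in part 1 is the leakage of ordinary SA training on the filtered data, to an observer who knows how the corpus was used. If nobody holds the corpus, the audit adds no information at all.

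## 6 Optimality

We now compare FedSieve with arbitrary ways of withholding documents. A *withholding scheme* is any random matrix $X\in\{0,1\}^{K\times n}$ chosen independently of who the holders are. No independence or symmetry among its entries is required.

The lower bounds use the *bit watermark*. Here $D_j=(j,U_j)$ for independent uniform signs $U_j$, the model is $w\in\{\pm1\}^n$, and $h_j=w_jU_j$. The holders form a uniformly random $r$-set $G$, and each holds the entire corpus.

An *auditor* sees the corpus, the scheme's randomness, the model, and **every individual update**. It outputs one name $\hat\imath$. A method that flags a holder and no benign client would give an auditor with $\hat\imath\in G$. The proofs for this section are in Appendix D.

### 6.1 A Finite-Sample Lower Bound

**Theorem 6 (Withholding is necessary).** Let $\varepsilon\in[0,1)$ and $\zeta>0$, and suppose that every row of $X$ has at most $\varepsilon n$ zeros. There is a training algorithm for the bit watermark with the following properties. Given $(X,U,G)$, the score $Z$ has variance at most $1$ and mean at least $(1-\varepsilon)\sqrt n\tanh(\zeta/\sqrt n)$. For every auditor,

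$$
\Pr(\hat\imath\in G)\le 2r\exp\!\Big(-\Big(\sqrt{\ln(K-r+1)}-\frac\zeta r\sqrt{\frac\varepsilon2}\Big)_+^2\Big).
$$

At $\varepsilon=0$, the model can memorize almost the entire corpus while the auditor succeeds with probability at most $2r/(K-r+1)$. A method that only inspects updates therefore needs some assumption about training, such as the separation condition of [4].

### 6.2 The Exact Threshold

Let $J^*(\varepsilon)$ be the infimum of $J$ over all profiles with withholding rate at most $\varepsilon$.

**Lemma 7 (Pendulum profile).** For every $\varepsilon\in(0,1)$, there is a profile with withholding rate $\varepsilon$ such that

$$
a(s)^2(1-s^2)=(1-s^2)-2\kappa\int_s^1a(y)\,dy\qquad(0\le s\le1). \tag{4}
$$

This profile attains $J^*(\varepsilon)$, and

$$
\frac{4(1-\varepsilon)^2}{\varepsilon}\le J^*(\varepsilon)\le\frac4\varepsilon .
$$

Equation (4) is the energy balance of a pendulum with friction $\kappa$ falling from the upright position. The displayed bounds show that the default profile is nearly optimal for small $\varepsilon$.

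A sequence of schemes has *budget* $\varepsilon$ if, with probability tending to one, every row of $X$ has at most $(\varepsilon+o(1))n$ zeros.

**Theorem 8 (Exact attribution threshold).** Fix $\varepsilon,\delta\in(0,1)$. Let $r\to\infty$, with $r\ln r=o(\ln K)$ and $r^2\ln K=o(n)$, and put

$$
z^*=r\sqrt{2J^*(\varepsilon)\ln K}.
$$

1. FedSieve with the pendulum profile and $\alpha=1/r$ has budget $\varepsilon$. With probability tending to one, it flags no benign client, and it flags a holder if $Z\ge(1+\delta)z^*$. This holds uniformly over all watermarks and algorithms satisfying Assumptions 1–2, with at most $r$ holders.
2. For every scheme with budget $\varepsilon$, there is a training algorithm for the bit watermark such that $\Pr(Z\ge(1-\delta)z^*)\to1$, while $\Pr(\hat\imath\in G)\to0$ for every auditor.

The difficulty in part 2 is that a scheme may expose some holders much more than others, and the auditor needs only one name. We use a fixed-point argument to weight the holders so that all of them are hidden at once.

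## 7 Conclusion

For per-document watermarks, a random filter applied before training makes sufficiently strong radioactivity attributable to a client. The guarantee holds for every training algorithm, uses only the global model, and leaves SA unchanged. For large coalitions in much larger federations and weak per-document signals, we determined exactly how much radioactivity is needed at each withholding budget.

## A Algorithm

**Algorithm 1: FedSieve.** The inputs are a profile $(a,\kappa)$ and an error level $\alpha$.

1. The clients draw the shared function $p(\cdot)$ and their private functions $R_i$.
2. Client $i$ retains those of its documents $x$ with $R_i(x)\le p(x)$.
3. The federation trains on the retained data and releases $w$.
4. The owner computes $h_1,\dots,h_n$ and submits $D_1,\dots,D_n$.
5. Each client $i$ returns $(p_j,X_{ij})_{j\le n}$. It need not consult its dataset to do so.
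6. The owner computes (2) and (3), and flags every $i$ with $Z_i>\gamma$.

## B Proofs for Attribution Protocol

We use two standard facts. First, if $|y|\le M$ and $0<\lambda<3/M$, then $k!\ge2\cdot3^{k-2}$ gives

$$
e^{\lambda y}\le1+\lambda y+\frac{\lambda^2y^2}{2(1-\lambda M/3)}. \tag{5}
$$

Second, by [18, Section 2.4], if $\ln\mathbb Ee^{\lambda Y}\le\lambda^2V/(2(1-\lambda M/3))$ for all such $\lambda$, then

$$
\Pr\big(Y>\sqrt{2VL}+ML/3\big)\le e^{-L}. \tag{6}
$$

In particular, (6) holds for a sum of independent centered variables bounded by $M$ with total variance at most $V$. This is Bernstein's inequality.

### B.1 Proof of Lemma 1 (Constant total score)

Let the pattern have $k\ge1$ ones. Its probability given $\tau=t$ is $\ell(t)=p^k(1-p)^{m-k}$, where $p=s(t)^2$. Since $dp/dt=2a_p\sqrt p\,(1-p)$,

$$
\ell'(t)=\ell(t)\,\frac{k-mp}{p(1-p)}\,\frac{dp}{dt}
=2\ell(t)\,a_p\frac{k-mp}{\sqrt p}.
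$$

The posterior density of $\tau$ is proportional to $e^{-\kappa t}\ell(t)$. The required expectation is therefore

$$
\frac{\int_0^\infty e^{-\kappa t}\ell'(t)\,dt}{2\int_0^\infty e^{-\kappa t}\ell(t)\,dt}.
$$

Because $\ell(0)=0$ and $\ell\le1$, integration by parts shows that this equals $\kappa/2$. ∎

### B.2 Proof of Theorem 2 (False accusations)

Condition on all randomness except the values of $R_i$ outside client $i$'s dataset. This fixes every $D_j$, $p_j$ and $h_j$.

If the client holds no $D_j$, the bits $X_{ij}$ remain independent Bernoulli$(p_j)$ variables. The terms $h_j\sigma_{ij}$ are then independent, centered, and bounded by $B$. Their total variance is at most

$$
V=\sum_ja_{p_j}^2(1-p_j).
$$

By (6), their sum exceeds $\sqrt{2VL}+BL/3$ with probability at most $e^{-L}=\alpha/K$. Multiplying this level by $2/(\kappa\sqrt n)$ gives $\gamma$. ∎

### B.3 Proof of Theorem 3 (Conservation of radioactivity)

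**Conditioning.** Let $\mathcal B$ comprise the non-corpus documents, the filter's values on them, and the training coins. Put $\Omega_j=(D_j,p_j,(X_{ij})_{i\in[K]})$.

By Assumption 1, the random functions are evaluated at distinct points. Hence $\Omega_1,\dots,\Omega_n,\mathcal B$ are independent, and $D_j$ is independent of the other entries of $\Omega_j$. By Assumption 2, $w$ is a function of $(\mathcal O,\mathcal B)$.

Each $\mathcal O_j$ is a function of $\Omega_j$. Given $(\mathcal O,\mathcal B)$, the model is therefore fixed, and the $\Omega_j$ are independent, each with its conditional law given $\mathcal O_j$.

**Conditional means.** Define

$$
C_j=\sum_{i\in G}\sigma_{ij}-\frac\kappa2,
\qquad\text{so that}\qquad
\sum_{i\in G}Z_i-Z=\frac2{\kappa\sqrt n}\sum_jh_jC_j .
$$

Let $C_j^\infty$ be the same expression with $p_j^{-1/2}$ in place of $\min\{p_j^{-1/2},B\}$. We claim that

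$$
\big|\mathbb E[h_jC_j\mid\mathcal O,\mathcal B]\big|
\le\mathbb E\big[|C_j-C_j^\infty|\;\big|\;\mathcal O_j\big]. \tag{7}
$$

If no client in $G_j$ retained $D_j$, then $D_j$ keeps its prior law and is conditionally independent of $C_j$. The detector is centered, so the left side of (7) is zero.

Otherwise $h_j$ is fixed by the conditioning. By Lemma 1, the clients in $G_j$ contribute $\kappa/2$ to the conditional mean of the untruncated sum. Clients in $G\setminus G_j$ contribute zero, since their bits are Bernoulli$(p_j)$ given $(p_j,\mathcal O_j)$. Thus $\mathbb E[C_j^\infty\mid\mathcal O_j]=0$, and (7) follows from $|h_j|\le1$.

**Moments.** Since $-1\le\sigma_{ij}\le B$, $\kappa\le2$ and $B\ge2$, we have $|C_j|\le rB$. Given $p_j$, the $\sigma_{ij}$ are independent and centered, so

$$
\mathbb EC_j^2\le rv+\kappa^2/4 .
$$

Next, use $\mathbb E[|X_{ij}-p_j|\mid p_j]=2p_j(1-p_j)$ and substitute $ds=a(s)(1-s^2)\,dt$:

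$$
\begin{aligned}
\mathbb E|C_j-C_j^\infty|
&\le2r\int_0^\infty\kappa e^{-\kappa t}\,a(s)(1-s^2)\,s\,(1-Bs)_+\,dt\\
&\le2r\kappa\int_0^{1/B}s(1-Bs)\,ds=\frac{r\kappa}{3B^2}.
\end{aligned}
$$

**Concentration.** Let $0<\lambda<3/(rB)$. For either sign, (5), (7) and conditional independence give

$$
\mathbb E\big[e^{\pm\lambda\sum_jh_jC_j}\mid\mathcal O,\mathcal B\big]
\le\prod_j\mathbb E\Big[1+\lambda|C_j-C_j^\infty|+\frac{\lambda^2C_j^2}{2(1-\lambda rB/3)}\;\Big|\;\mathcal O_j\Big].
$$

The factors on the right do not involve the model, and they are independent. Taking expectations and using $1+x\le e^x$,

$$
\ln\mathbb E\,e^{\pm\lambda\sum_jh_jC_j}
\le\lambda\frac{nr\kappa}{3B^2}+\frac{\lambda^2n(rv+\kappa^2/4)}{2(1-\lambda rB/3)} .
$$

Subtract the linear term and apply (6). Since $n\kappa/B^2=BL$, except with probability $e^{-L}$,

$$
\pm\sum_jh_jC_j\le\sqrt{2n(rv+\kappa^2/4)L}+\tfrac23rBL .
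$$

Multiplying by $2/(\kappa\sqrt n)$ completes the proof. ∎

### B.4 Proof of Corollary 4 (Attribution threshold)

The summands of $V$ are independent, lie in $[0,1]$, and have mean $v$. Each therefore has variance at most $v$. Except with probability $e^{-L}$,

$$
V\le nv+\sqrt{2nvL}+L/3\le\big(\sqrt{nv}+\sqrt{L/2}\big)^2 .
$$

On this event,

$$
\gamma\le\sqrt{2JL}+\frac{2\xi}B+\frac23\xi\le\sqrt{2JL}+\frac53\xi .
$$

If no holder is flagged, then $\sum_{i\in G}Z_i\le r\gamma$. The one-sided form of Theorem 3 then gives $Z\le z_0$, outside a further event of probability $e^{-L}$.

The last assertion follows from (1) and the identity $\xi=\sqrt{L/\varepsilon}\,\big(L/(\varepsilon n)\big)^{1/6}$ for the default profile. ∎

## C Proofs for Privacy Analysis

**Proof of Theorem 5.** As shown in Appendix B.3, $\mathcal R$ and $\mathcal B$ are independent. Since $\mathcal O$ is a function of $\mathcal R$, they remain independent given $\mathcal O$. The non-corpus documents, the updates and $\mathcal V$ are all functions of $(\mathcal O,\mathcal B)$. This proves the independence claim.

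By the chain rule,

$$
I(Y;\mathcal V,\mathcal R)=I(Y;\mathcal O)+I(Y;\mathcal V\mid\mathcal O)+I(Y;\mathcal R\mid\mathcal V,\mathcal O).
$$

The first term vanishes because $Y$ is a function of $\mathcal B$. The last vanishes by the independence claim. This proves part 1.

For part 2, fix the random functions, whose law does not depend on the data. Filtering sends neighboring inputs to equal or neighboring inputs. The privacy inequality thus holds for each value of the functions, and we average over them. ∎

## D Proofs for Optimality

The argument has four stages. We make individual updates uninformative, bound the auditor's success by a change of measure, construct the pendulum profile, and balance the holders.

### D.1 Stage 1: Hiding the Updates

Any randomized map from the retained corpus documents to a model $w$ can be implemented in two federated rounds, as follows. The algorithm's coins include a uniform pad in $\mathbb Z_3^{K\times n}$. These coins are known to all clients, but not to the auditor.

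In round one, client $i$ encodes its retained documents as a vector in $\{0,\pm1\}^n$. It adds row $i$ of the pad modulo $3$, and sends the result in its own block of coordinates. Every client can decode all blocks from the broadcast aggregate. In round two, all clients compute the same $w$ and send the same update, which sets the model to $w$.

The first-round messages are independent of the corpus, the scheme, $G$ and $w$, taken jointly. The second-round messages are functions of $w$ and the first-round messages. An auditor can therefore simulate all updates from $w$, and we may assume that $w$ is all it sees of training.

### D.2 Stage 2: A Change of Measure

Fix $U$ and the scheme's randomness. For $\eta\in\mathbb R^n$, let $P_\eta$ be the law of a model with independent coordinates satisfying

$$
P_\eta(w_jU_j=y)=\frac{e^{\eta_jy}}{2\cosh\eta_j},\qquad y\in\{\pm1\}.
$$

Our algorithms sample from $P_{\eta^G}$, where $\eta^G$ is computed from the holders' rows of $X$. They set $\eta^G_j=0$ whenever no holder retained $D_j$, so they never need an unseen $U_j$. Under $P_\eta$,

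$$
\mathbb EZ=\frac1{\sqrt n}\sum_j\tanh\eta_j,\qquad\operatorname{Var}Z\le1. \tag{8}
$$

**Lemma 9 (Hiding every holder).** Suppose that each $(r-1)$-set $H$ has a list of at most $M$ vectors with the following property. For every $i\notin H$, some vector $\bar\eta$ in the list satisfies $\|\eta^{H\cup\{i\}}-\bar\eta\|^2\le2\rho$. If $\Lambda=\ln((K-r+1)/M)\ge0$, then every auditor satisfies

$$
\Pr(\hat\imath\in G)\le2r\exp\big(-(\sqrt\Lambda-\sqrt\rho)_+^2\big).
$$

*Proof.* We may assume $\Lambda>\rho$. Put $\ell=(\sqrt\Lambda-\sqrt\rho)^2$ and $t=\rho+2\sqrt{\rho\ell}$, so that $t=\Lambda-\ell$.

Take $\eta=\eta^{H\cup\{i\}}$ and the corresponding $\bar\eta$. The log-likelihood ratio of $P_\eta$ to $P_{\bar\eta}$ is

$$
\sum_j\big[(\eta_j-\bar\eta_j)w_jU_j-\ln\cosh\eta_j+\ln\cosh\bar\eta_j\big].
$$

Since $(\ln\cosh)''\le1$, its mean under $P_\eta$ is at most $\rho$. By Hoeffding's inequality, it exceeds $t$ with $P_\eta$-probability at most $e^{-\ell}$. Hence

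$$
P_\eta(\hat\imath=i)\le e^{-\ell}+e^tP_{\bar\eta}(\hat\imath=i).
$$

For fixed $H$, the probabilities $P_{\bar\eta}(\hat\imath=i)$ sum over $i$ to at most $M$, because each vector in the list contributes at most $1$. Sum over all pairs $(H,i)$ and divide by $\binom Kr$:

$$
\Pr(\hat\imath\in G)\le re^{-\ell}+e^tM\frac{\binom K{r-1}}{\binom Kr}
=re^{-\ell}+re^{t-\Lambda}=2re^{-\ell}. \qquad\blacksquare
$$

**Proof of Theorem 6.** Take

$$
\eta^G_j=\frac\zeta{r\sqrt n}\sum_{i\in G}X_{ij},\qquad
\bar\eta^H_j=\frac\zeta{r\sqrt n}\Big(1+\sum_{i\in H}X_{ij}\Big).
$$

The vectors $\eta^{H\cup\{i\}}$ and $\bar\eta^H$ differ only at the zeros of row $i$. Lemma 9 thus applies with $M=1$ and $\rho=\varepsilon\zeta^2/(2r^2)$. The bound on the mean of $Z$ follows from (8) and the inequality $\tanh(qx)\ge q\tanh x$, valid for $q\in[0,1]$ and $x\ge0$. ∎

### D.3 Stage 3: Proof of Lemma 7 (Pendulum profile)

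**Construction.** For $\kappa\in[0,2]$, consider

$$
\ddot\phi+\kappa\dot\phi+\sin\phi=0 .
$$

The upright position $(\phi,\dot\phi)=(\pi,0)$ is a hyperbolic saddle. By the invariant manifold theorem [19, Chapter 9], its unstable manifold is tangent to the unstable eigendirection and depends continuously on $\kappa$. Follow the branch along which $\phi$ initially decreases.

While $0<\phi<\pi$, the velocity stays negative, since $\dot\phi=0$ would give $\ddot\phi<0$. For $\kappa>0$, the energy $\dot\phi^2/2-\cos\phi$ decreases from $1$, and the trajectory converges to $(0,0)$. If $0<\kappa<2$, this equilibrium is a focus, so $\phi$ reaches $0$ with nonzero velocity.

Let $u_\kappa(\phi)$ be the speed during this first descent. In particular, $u_0(\phi)=2\cos(\phi/2)$. The speed is positive and jointly continuous in $(\kappa,\phi)$ on $[0,2]\times(0,\pi)$ and on $[0,2)\times[0,\pi)$. Energy balance reads

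$$
\tfrac12u_\kappa(\phi)^2=1+\cos\phi-\kappa\int_\phi^\pi u_\kappa(y)\,dy. \tag{9}
$$

For $0<\kappa<2$, put $s=\sin(\phi/2)$ and $a(s)=u_\kappa(\phi)/(2\cos(\phi/2))$. Tangency at the saddle shows that $a$ extends continuously to $s=1$. Its value there is the positive root of $x^2+\kappa x=1$.

Since $u_\kappa\,d\phi=4a\,ds$, equation (9) becomes (4), which also gives $a\le1$. Thus $(a,\kappa)$ is a profile.

**Every withholding rate occurs.** The equation $s'=a(s)(1-s^2)$ is equivalent to $\phi'=u_\kappa(\phi)$. The withholding rate is therefore

$$
\int_0^1\Pr(p\le y)\,dy=\int_0^1\big(1-e^{-\kappa t_\kappa(y)}\big)\,dy,
\qquad
t_\kappa(y)=\int_0^{2\arcsin\sqrt y}\frac{d\phi}{u_\kappa(\phi)} .
$$

By dominated convergence, it is continuous in $\kappa\in(0,2)$ and tends to $0$ as $\kappa\to0$.

We next show that $u_2(\phi)<\phi$ on $(0,\pi)$. This holds near $\pi$. At a largest point of equality, (9) would give $u_2'=2-\sin\phi/\phi>1$. Then $u_2>\phi$ just to the right of that point, a contradiction.

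Consequently $t_2(y)=\infty$ for $y>0$. By Fatou's lemma, $t_\kappa(y)\to\infty$ as $\kappa\to2$, so the rate tends to $1$. Hence every $\varepsilon\in(0,1)$ occurs.

**A linear relation.** Fix a pendulum profile $(a,\kappa)$ of rate $\varepsilon$, with constants $v$ and $J$. Put $\Gamma(s)=\int_0^sa(y)\,dy$.

For any profile $(\tilde a,\tilde\kappa)$ with retention probability $\tilde p$, and any continuously differentiable $F$ with $F(0)=0$, integration by parts in $t$ gives

$$
\tilde\kappa\,\mathbb EF(\sqrt{\tilde p})=\mathbb E\big[F'(\sqrt{\tilde p})\,\tilde a_{\tilde p}\,(1-\tilde p)\big]. \tag{10}
$$

In particular, $\kappa\,\mathbb E\Gamma(\sqrt p)=v$. Averaging (4) at $s=\sqrt p$ then gives $2\kappa\Gamma(1)=\varepsilon+v$.

Now let $q$ be any random variable in $[0,1]$. Write $m=\mathbb E\Gamma(\sqrt q)$ and $\Delta=\mathbb E(1-q)-\varepsilon$. Averaging (4) at $s=\sqrt q$ yields

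$$
0\le\mathbb E[a_q^2(1-q)]=2\kappa m-v+\Delta\le\frac{4m^2}J+\Delta. \tag{11}
$$

The last step is $(\kappa m-v)^2\ge0$.

**Optimality among profiles.** Let $(\tilde a,\tilde\kappa)$ have rate at most $\varepsilon$, with constants $\tilde v$ and $\tilde J$. Take $q=\tilde p$, so that $\Delta\le0$ and $m>0$. By (10) with $F=\Gamma$, Cauchy–Schwarz, and (11),

$$
\tilde\kappa^2m^2\le\tilde v\,\mathbb E[a_q^2(1-q)]\le4\tilde vm^2/J .
$$

Thus $\tilde J\ge J$, which proves $J=J^*(\varepsilon)$.

The upper bound on $J^*(\varepsilon)$ follows from (1). For the lower bound, (10) with $F(s)=s$ gives

$$
\kappa(1-\varepsilon)\le\kappa\,\mathbb E\sqrt p=\mathbb E[a_p(1-p)]\le\sqrt{v\varepsilon}. \qquad\blacksquare
$$

### D.4 Stage 4: Proof of Theorem 8 (Exact attribution threshold)

Keep the pendulum profile of Stage 3, so that $J=J^*(\varepsilon)$.

**Part 1.** Each row has a Binomial$(n,\varepsilon)$ number of zeros. By Hoeffding's inequality and a union bound, all rows have at most $\varepsilon n+\sqrt{n\ln K}$ zeros, except with probability $1/K$. So the scheme has budget $\varepsilon$.

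Here $L=(1+o(1))\ln K$ and $\xi=o(\sqrt L)$, which gives $z_0=(1+o(1))z^*$. Theorem 2 and Corollary 4 now prove part 1.

**Part 2.** Fix $U$ and the scheme's randomness, with $X$ meeting the budget. All $o(1)$ terms below are uniform in these choices and in $G$. Put $b=\sqrt{2/r}$.

*Balancing the holders.* For a probability vector $\omega$ on $G$, define

$$
q_j=\sum_{i\in G}\omega_iX_{ij},\qquad
e_i(\omega)=\frac1n\sum_ja_{q_j}^2\frac{(X_{ij}-q_j)^2}{q_j+b},
$$

$$
m=\frac1n\sum_j\Gamma(\sqrt{q_j}),\qquad
\bar v=\frac1n\sum_ja_{q_j}^2(1-q_j).
$$

Since $\sum_i\omega_i(X_{ij}-q_j)^2=q_j(1-q_j)$, we have $\sum_i\omega_ie_i(\omega)\le\bar v\le1$.

The budget gives $\frac1n\sum_j(1-q_j)\le\varepsilon+o(1)$. Applying (11) to the empirical law of the $q_j$,

$$
m\ge\frac v{2\kappa}-o(1),\qquad\bar v\le\frac{4m^2}J+o(1). \tag{12}
$$

Map $\omega$ to the probability vector proportional to $\big((e_i(\omega)+1/r)^{-1/2}\big)_{i\in G}$. This map is continuous on the closed simplex, so Brouwer's theorem gives a fixed point. From now on, $\omega$ is such a point.

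Its entries are positive, and $\omega_i^2(e_i+1/r)$ has a common value $c$ for all $i\in G$. Since $\sum_i1/\omega_i\ge r^2$,

$$
cr^2\le\sum_i\frac c{\omega_i}=\sum_i\omega_i\Big(e_i+\frac1r\Big)\le\bar v+\frac1r\le2 .
$$

Together with (12), this shows that **every** holder satisfies

$$
\omega_i\le b,\qquad\omega_i^2e_i\le(1+o(1))\frac{4m^2}{Jr^2}. \tag{13}
$$

*The algorithm.* Extend $a$ by the constant $a(1)$ beyond $1$, and extend $\Gamma$ accordingly. Define

$$
g(q)=\Gamma(\sqrt{q+2b})-\Gamma(\sqrt{2b}),\qquad
\zeta=\Big(1-\frac\delta2\Big)z^*,\qquad
\eta^G_j=\frac{\zeta\,g(q_j)}{m\sqrt n}.
$$

Because $g(0)=0$, this is an admissible algorithm in the sense of Stage 2.

We have $|g(q)-\Gamma(\sqrt q)|\le\sqrt{2b}$. By (12) and $\zeta^2=o(n)$, all $\eta_j^G$ tend to zero uniformly. So (8) gives $\mathbb EZ=(1+o(1))\zeta$. Chebyshev's inequality then gives $\Pr(Z\ge(1-\delta)z^*)\to1$.

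*Removing one holder.* Fix $i\in G$, let $H=G\setminus\{i\}$, and put

$$
q_j^-=\sum_{l\in H}\frac{\omega_l}{1-\omega_i}X_{lj},\qquad
\eta_j^-=\frac{\zeta\,g(q_j^-)}{m\sqrt n}.
$$

Then

$$
q_j-q_j^-=\omega_i(X_{ij}-q_j^-)=\frac{\omega_i}{1-\omega_i}(X_{ij}-q_j).
$$

In particular, $|q_j-q_j^-|\le b$. For $q$ between $q_j$ and $q_j^-$, we thus have $q_j+b\le q+2b\le q_j+3b$. As $a$ is uniformly continuous and bounded away from zero,

$$
g'(q)^2=\frac{a(\sqrt{q+2b})^2}{4(q+2b)}\le(1+o(1))\frac{a_{q_j}^2}{4(q_j+b)} .
$$

The mean value theorem and (13) now give

$$
\|\eta^G-\eta^-\|^2
\le(1+o(1))\frac{\zeta^2}{4m^2}\cdot\frac{\omega_i^2e_i}{(1-\omega_i)^2}
\le(1+o(1))\frac{\zeta^2}{Jr^2}. \tag{14}
$$

*A short list of references.* The vector $\eta^-$ depends on $i$ only through its $r-1$ weights and the factor $1/m$, which is bounded by (12). Round each weight down to a multiple of $r^{-3}$, and round $1/m$ down to a multiple of $r^{-2}$. Call the resulting vector $\bar\eta$.

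Each $q_j^-$ changes by at most $r^{-2}$. On $[0,1]$, the function $g$ is bounded by $1$ and is $r^{1/4}$-Lipschitz. Hence

$$
\|\eta^--\bar\eta\|=O(\zeta r^{-7/4})=o(\zeta/r),
$$

so (14) also holds with $\bar\eta$ in place of $\eta^-$.

For fixed $H$, the number of possible rounded vectors is at most

$$
M=(r^3+1)^{r-1}\cdot O(r^2)=e^{O(r\ln r)}.
$$

Lemma 9 therefore applies with

$$
\rho=(1+o(1))\frac{\zeta^2}{2Jr^2}=(1+o(1))\Big(1-\frac\delta2\Big)^2\ln K,
\qquad
\Lambda=(1-o(1))\ln K .
$$

It gives $\Pr(\hat\imath\in G)\le2rK^{-\delta^2/4+o(1)}\to0$. The event that $X$ violates the budget has vanishing probability, which completes the proof. ∎

## E Limitations

**Compliance.** A holder that bypasses the filter, or edits documents before filtering, can escape attribution. This does not endanger benign clients, by Theorem 2.

**Watermark design.** The theorems concern per-document randomness. They do not attribute a score that depends only on one key shared by the corpus, such as the usual green-token rate. Some restriction is necessary. If that key can be recovered from whatever a holder retains, an algorithm can output the key alone, and its output is then the same for all nonempty holder sets.

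**Signal strength.** Attribution needs a larger $z$-score than detection. With the default profile and $K=10$, $r=3$, $\alpha=0.01$, $\varepsilon=0.2$, $n=10^6$, Corollary 4 gives $z_0<89$. This corresponds to preferring the released version on about $54.5\%$ of document pairs. We report no experiments. The lower bounds use worst-case algorithms, and ordinary training may be easier to audit.

**Scope of audits.** An audit can reveal who holds any sufficiently memorized set of submitted documents. Clients should answer only for corpora whose ownership has been established.
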